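\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\title{\bf FIRING STATISTICS OF A SPIKING NEURON\\
WITH DELAYED FAST INHIBITORY FEEDBACK\\
FROM A SINGLE FEEDBACK CYCLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a neuron that is driven by a Poisson stream and starts afresh
whenever it is returned to rest. Its spikes are fed back through a line that
holds one impulse at a time and resets the neuron after a delay $\Delta$.
Vidybida and Shchur expressed the stationary probability density function
(pdf) of its interspike intervals, and the moments of that pdf, through the
pdf for the neuron without feedback. We give a short, self-contained proof of
their relations. It rests on one identity: a stationary average is
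proportional to the expected sum over one feedback cycle. No integral
equation has to be solved. The relation for the mean interval, which they
computed for threshold 2 and short delays, follows in one line for every
threshold and every delay. We also show that the stationary regime exists,
and recover the model-independent initial segment of the pdf for input
impulses of equal height and short delays.
\end{abstract}

\section{Introduction}

Delayed feedback is one source of temporal structure in neuronal spike
trains. Its simplest instance is a neuron that inhibits itself through an
autapse, as fast-spiking cortical interneurons do, \cite{Bacci}. How does such
a connection change the distribution of interspike intervals (ISIs)?

For the binding neuron with threshold 2, the question was answered in
\cite{VK}. Vidybida and Shchur, \cite{VS}, answered it for a whole class of
Poisson-driven models. Their main result, \cite[Eqs.~(11), (12), (14)]{VS},
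gives the stationary ISI pdf $p(t)$ and its moments in terms of the delay
$\Delta$ and the pdf $p^0(t)$ without feedback.

Their derivation follows the state of the feedback line from one spike to the
next. It takes a conditional ISI pdf from \cite{Vinh}, and a stationarity
equation with a singular kernel from \cite{Vexc}. That equation is split into
a system of integral equations, which remains to be solved. The moments are
obtained by rearranging four integrals until two terms cancel. The later paper
\cite{SV} extends this route to renewal input. It solves the system by a
Neumann series, and proves convergence to the stationary regime for continuous
$p^0$ with $\int_0^\Delta p^0+\Delta\sup_{[0;\Delta]}p^0<1$.

In this paper, we look back from a given ISI to the spike that loaded the
line. This gives one identity, Eq.~(\ref{key}), with an arbitrary test
function in it. The state of the line, the pdf and the moments are read off by
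choosing that function, see Secs.~\ref{pdf}, \ref{mom}. The stationarity
equation and its solution are not needed, and neither is the cancellation. The
system of \cite{VS} comes out as a consequence in Sec.~\ref{ttl}, where the
full result is stated. From probability theory we use only basic properties of
the Poisson process, including its strong Markov property.

The device is classical. It is the last-exit decomposition behind the cycle
formula for regenerative processes, \cite[Ch.~VI]{Asm}, \cite[Ch.~10]{MT}, and
the line selects spikes much as a type~I counter selects particles,
\cite{Pyke}. The two cases in Eq.~(\ref{tau}) are those distinguished in
\cite{Vinh}, and the series in Eq.~(\ref{ag}) is the one found analytically in
\cite[Eqs.~(26), (27)]{SV}. What we add is the reduction of the whole problem
to one explicit cycle.

The remaining sections are not needed for the main result. Sec.~\ref{exist}
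shows that the stationary regime, assumed in \cite{VS}, exists for every
delay. Secs.~\ref{init}, \ref{two} recover the explicit formulas that
\cite{VS} gives for impulses of equal height and short delays.

\section{Methods}

\subsection{Class of neuronal models}\label{class}

The setting is that of \cite{VS}. The depolarization $V$ is zero at rest. An
input impulse of height $h>0$ contributes $hy(x)$ to $V$ at time $x$ after its
arrival, and the neuron fires when $V$ exceeds a threshold $V_0$. The
conditions are as follows.
\begin{itemize}
\item Cond0: The stimulus determines the spike train.
\item Cond1: Excitatory impulses arrive as a Poisson process of intensity
$\lambda$.
\item Cond2: Each spike returns the neuron to rest.
\item Cond3: The function $y$ is continuous and non-increasing, and $y(0)=1$.
\item Cond4: Without feedback, the ISIs have a pdf $p^0(t)$ with finite
moments $W_r^0$, $r=0,1,\dots$
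\end{itemize}
Until Sec.~\ref{init} the heights may vary, even randomly. The rule generating
them is understood to restart at each return to rest, as is also needed for
\cite[Eq.~(7)]{VS}.

We put $p^0(t)=0$ for $t<0$, write $*$ for convolution, and define
\begin{equation}\label{defs}
P^0(s)=\int_s^\infty p^0(t)\,dt,\qquad
u=p^0+p^0*p^0+\cdots,\qquad
U(x)=1+\int_0^x u(z)\,dz .
\end{equation}

\subsection{Type of feedback}\label{line}

\begin{itemize}
\item Prop1: An impulse takes time $\Delta>0$ to pass through the line.
\item Prop2: A spike enters the line if and only if the line is empty.
\item Prop3: On leaving the line, the impulse returns the neuron to rest and
has no other effect.
\end{itemize}
Number the spikes by $m=0,1,\dots$, and let $t_m$ be the ISI that follows
spike $m$. Just after that spike the line holds an impulse. Its remaining
travel time $s_m\in\,]0;\Delta]$ is called the time to live. The initial value
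$s_0$ is independent of the subsequent input. The regime is \emph{stationary}
if the distribution of $(s_m,t_m)$ does not depend on $m$. In that case $f$
denotes the distribution of $s_m$, and $p(t)$ and $W_r$ denote the pdf and the
moments of $t_m$.

\subsection{Two consequences of the assumptions}

Spikes and arrivals from the line occur at stopping times, so the Poisson
input after each of them is a fresh copy of the input. Together with Cond0,
Cond2 and Prop3, this gives the restart property:
\begin{itemize}
\item[(R)] From each return to rest until the next arrival from the line, the
neuron fires at intervals that have pdf $p^0$ and are independent of each
other and of the past.
\end{itemize}
We ignore the null event that a spike coincides with an arrival from the line.

By Cond3, the neuron can fire only when an input impulse arrives. Hence a
bounded time interval contains finitely many spikes. Also, $\int_B u$ is the
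mean number of spikes in a set $B\subset\,]0;\infty[$ without feedback, and
$P^0(\Delta)$ is the probability of no spike in $]0;\Delta]$. Comparison with
the input gives
\begin{equation}\label{bounds}
u\le\lambda\ \text{ almost everywhere},\qquad
P^0(\Delta)\ge e^{-\lambda\Delta}.
\end{equation}

\section{Results}

\subsection{Pdf: general relation}\label{pdf}

Call a spike \emph{leading} if it enters the line, that is, if $s_m=\Delta$.
The ISIs between two successive leading spikes form a \emph{cycle}.

Count time from a leading spike. Before the moment $\Delta$ nothing inhibits
the neuron, and no further spike enters the line. At $\Delta$ the neuron is
reset and the line is emptied, so the next spike is leading. By (R), the cycle
is independent of the past, and its spike times are distributed as
\begin{equation}\label{cycle}
0=S_0<S_1<\dots<S_N<\Delta+Y .
\end{equation}
Here $Y,X_1,X_2,\dots$ are independent variables with pdf $p^0$,
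$S_k=X_1+\dots+X_k$, and $N$ is the last $k$ with $S_k<\Delta$. The ISI that
starts at $S_k$, $0\le k\le N$, has the following time to live and length:
\begin{equation}\label{tau}
\sigma_k=\Delta-S_k,\qquad
\tau_k=\begin{cases}
X_{k+1},& X_{k+1}<\sigma_k,\\
\sigma_k+Y,&\text{otherwise}.
\end{cases}
\end{equation}

Let the regime be stationary, so that every spike has the same probability $a$
of being leading. We claim that, for every measurable $\varphi\ge0$,
\begin{equation}\label{key}
\boxed{\ \E\,\varphi(s_0,t_0)=a\,\E\sum_{k=0}^{N}\varphi(\sigma_k,\tau_k).\ }
\end{equation}
By monotone convergence it is enough to treat bounded $\varphi$. Let $L$ be the
number of the first leading spike. It is finite, since the first spike after
the initial impulse leaves the line is leading. The event $L\le m$ is the
disjoint union, over $k=0,\dots,m$, of the events ``spike $m-k$ is leading and
its cycle has $N\ge k$''. On the $k$th of them, $(s_m,t_m)$ is the pair
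$(\sigma_k,\tau_k)$ of that cycle. A cycle is independent of the past, so
\[
\E\bigl[\varphi(s_m,t_m);\,L\le m\bigr]
=\sum_{k=0}^{m}a\,\E\bigl[\varphi(\sigma_k,\tau_k);\,N\ge k\bigr].
\]
The left side differs from $\E\,\varphi(s_0,t_0)$ by at most
$\Prob(L>m)\sup\varphi$. Letting $m\to\infty$ proves (\ref{key}).

The expected sum in (\ref{key}) is explicit. The event $N\ge k$ means
$\sigma_k>0$, and by (\ref{defs}) the distributions of
$\sigma_0,\sigma_1,\dots$ on $]0;\Delta]$ add up to the measure
\[
\nu(ds)=\bigl(\delta(s-\Delta)+u(\Delta-s)\bigr)\,ds .
\]
Since $\sigma_k$, $X_{k+1}$ and $Y$ are independent, Eq.~(\ref{tau}) gives
\begin{equation}\label{sum}
\E\sum_{k=0}^{N}\varphi(\sigma_k,\tau_k)
=\int\nu(ds)\left(\int_0^s\varphi(s,x)\,p^0(x)\,dx
+P^0(s)\int_0^\infty\varphi(s,s+x)\,p^0(x)\,dx\right).
\end{equation}

It remains to choose $\varphi$ in (\ref{key}), (\ref{sum}). If $\varphi$
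depends on $s$ only, the bracket in (\ref{sum}) equals $\varphi(s)$. Thus
$f=a\nu$, and $\varphi=1$ fixes $a$:
\begin{equation}\label{ag}
f(s)=a\,\delta(s-\Delta)+g(s),\qquad
a=\frac1{U(\Delta)},\qquad g(s)=a\,u(\Delta-s).
\end{equation}
If $\varphi$ depends on $t$ only, we read off the pdf of an ISI:
\begin{equation}\label{p}
p(t)=\mathbf 1_{\{t<\Delta\}}\,p^0(t)\left(a+\int_t^\Delta g(s)\,ds\right)
+aP^0(\Delta)\,p^0(t-\Delta)+\int_0^\Delta g(s)P^0(s)\,p^0(t-s)\,ds .
\end{equation}
This is \cite[Eq.~(12)]{VS}, with its cases $t<\Delta$ and $t>\Delta$ written
in one line.

\subsection{Moments of pdf: general relations}\label{mom}

Take $\varphi=t^r$ and expand $(s+x)^r$ in (\ref{sum}). This gives
\cite[Eq.~(14)]{VS} at once:
\begin{equation}\label{W}
\begin{split}
W_r={}&\int_0^\Delta t^rp^0(t)\left(a+\int_t^\Delta g(s)\,ds\right)dt\\
&+\sum_{j=0}^r\binom rj W_j^0
\left(aP^0(\Delta)\Delta^{r-j}+\int_0^\Delta g(s)P^0(s)\,s^{r-j}\,ds\right).
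\end{split}
\end{equation}
For the mean, Eq.~(\ref{key}) alone is enough. The ISIs of a cycle add up to
$\Delta+Y$, hence
\begin{equation}\label{mean}
W_1=a\,(\Delta+W_1^0).
\end{equation}
In \cite[Eq.~(23)]{VS} this relation is found by explicit integration, for
threshold 2 and short delays. Here neither restriction is needed.

\subsection{Distribution of times to live}\label{ttl}

In \cite[Eqs.~(11), (17)]{VS}, the pair $(a,g)$ is specified by the
normalization $a+\int_0^\Delta g=1$ and the system
\begin{equation}\label{system}
\begin{cases}
a=\int_0^\Delta P^0(s)g(s)\,ds+aP^0(\Delta),\\[3pt]
g(s)=\int_s^\Delta p^0(s'-s)g(s')\,ds'+a\,p^0(\Delta-s).
\end{cases}
\end{equation}
Let us check that this is the pair (\ref{ag}). The first equation is
(\ref{key}), (\ref{sum}) with $\varphi=\mathbf 1_{\{t>s\}}$, because exactly
one ISI of a cycle outlasts its time to live. The second is the identity
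$u=p^0*u+p^0$.

If $(a',g')$ is any normalized solution with integrable $g'$, then
$w(x)=g'(\Delta-x)-a'u(x)$ satisfies $w=p^0*w$ on $[0;\Delta]$. Therefore
$\int_0^\Delta|w|\le(1-P^0(\Delta))\int_0^\Delta|w|$, and $w=0$ almost
everywhere by (\ref{bounds}). The normalization then gives $a'=a$. Finally,
(\ref{bounds}) shows that $a>0$ and that $g$ is bounded. We have proved the
main result of \cite{VS} in the following form.

\medskip
\noindent{\bf Theorem.} {\it Let the neuron and the line satisfy the conditions
of Secs.~\ref{class}, \ref{line}, with any $\Delta>0$. In the stationary
regime, the time to live has the distribution (\ref{ag}), with $a>0$ and $g$
bounded. The pair $(a,g)$ is the only normalized integrable solution of
(\ref{system}). The ISIs have the pdf (\ref{p}), the moments (\ref{W}) and the
mean (\ref{mean}).}

\subsection{Existence of the stationary regime}\label{exist}

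Eq.~(\ref{sum}) was derived without stationarity. Give $s_0$ the distribution
$\nu/U(\Delta)$. By (R), $\E\,\varphi(s_0,t_0)$ is then the right side of
(\ref{sum}) divided by $U(\Delta)$, so (\ref{key}) holds. The next time to
live is $s_1=\theta(s_0,t_0)$, where $\theta(s,t)=s-t$ for $t<s$ and
$\theta(s,t)=\Delta$ otherwise. Along a cycle, $\theta(\sigma_k,\tau_k)$ runs
through $\sigma_1,\dots,\sigma_N,\sigma_0$, which is a permutation of
$\sigma_0,\dots,\sigma_N$. By (\ref{key}), $s_1$ is distributed as $s_0$. By
(R) and induction, the regime is stationary.

Doeblin's coupling argument, see \cite{Lin}, shows that this regime is
approached from any $s_0$. By (R), we may generate each ISI by the rule
(\ref{tau}) from its own independent pair $(X,Y)$. Use the same pairs for the
given run and for a stationary one. After a pair with $X>\Delta$, both times
to live equal $\Delta$, and the runs coincide from then on. By (\ref{bounds}),
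for every Borel set $B$,
\[
\Bigl|\Prob(t_m\in B)-\int_B p(t)\,dt\Bigr|\le(1-e^{-\lambda\Delta})^m .
\]

\subsection{Initial segments of $p^0(t)$ and $p(t)$}\label{init}

Now let all impulses have height $h$, and let the neuron have threshold
$n\ge2$, which means $(n-1)h\le V_0<nh$. Put
\[
T_n=\sup\{t\ge0:\ h+(n-1)h\,y(t)>V_0\}.
\]
By Cond3, $T_n>0$. Starting from rest, fewer than $n$ impulses cannot trigger
the neuron. If the $n$th arrives at $t<T_n$, it raises $V$ to at least
$h+(n-1)hy(t)>V_0$. So on $]0;T_n[$ the pdf $p^0$ is that of the $n$th Poisson
arrival, and its $k$th convolution power is that of the $kn$th:
\begin{equation}\label{gamma}
p^0(t)=\lambda e^{-\lambda t}\frac{(\lambda t)^{n-1}}{(n-1)!},\qquad
u(t)=\lambda e^{-\lambda t}\sum_{k\ge1}\frac{(\lambda t)^{kn-1}}{(kn-1)!},
\qquad t<T_n .
\end{equation}
Suppose that the delay is short, $\Delta<T_n$. For $t<T_n$, Eqs.~(\ref{ag}),
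(\ref{p}) involve only these values. Hence $p(t)$ on $]0;T_n[$ depends on
nothing but $n$, $\lambda$ and $\Delta$. At $t=\Delta$ the first term of
(\ref{p}) switches off, while the other two are continuous. So $p(t)$ drops
there by $ap^0(\Delta)>0$. This is the jump described in \cite{VS,SV}.

\subsection{Pdf and the second moment for threshold 2}\label{two}

Let $n=2$ and $\Delta<T_2$, and measure time in units of $1/\lambda$. For
$x<T_2$, Eq.~(\ref{gamma}) gives
\[
p^0(x)=xe^{-x},\quad P^0(x)=(1+x)e^{-x},\quad u(x)=e^{-x}\sinh x,\quad
U(x)=\tfrac14\bigl(3+2x+e^{-2x}\bigr).
\]
Then (\ref{ag}) turns into \cite[Eqs.~(19), (20)]{VS}:
\[
a=\frac4{3+2\Delta+e^{-2\Delta}},\qquad
g(s)=\frac a2\bigl(1-e^{-2(\Delta-s)}\bigr).
\]
The pdf requires one integral, which is checked by differentiating twice:
\[
F(t)=\int_0^t(t-s)(1+s)\,u(\Delta-s)\,ds
=\frac{t^2}4+\frac{t^3}{12}+\frac t8\,e^{-2\Delta}\bigl(1-e^{2t}\bigr),
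\qquad t\le\Delta .
\]
By (\ref{p}), $e^tp(t)/a$ equals $tU(\Delta-t)+F(t)$ for $t<\Delta$, and
$F(\Delta)+(t-\Delta)(F'(\Delta)+1+\Delta)$ for $\Delta<t<T_2$. Collecting
terms gives \cite[Eqs.~(21), (22)]{VS}:
\[
p(t)=\frac a2\,e^{-t}\times\begin{cases}
\frac16t^3-\frac12t^2
+t\bigl(\Delta+\frac32+\frac14e^{-2\Delta}+\frac14e^{-2(\Delta-t)}\bigr),
& t<\Delta,\\[4pt]
t\bigl(\frac12\Delta^2+\frac52\Delta+\frac74+\frac14e^{-2\Delta}\bigr)
-\frac13\Delta^3-2\Delta^2-2\Delta,& \Delta<t<T_2 .
\end{cases}
\]

For the second moment, take $\varphi=t^2$ and put $b(x)=xP^0(x)$. After an
integration by parts, the bracket in (\ref{sum}) is
$W_2^0P^0(s)+2W_1^0b(s)+2\int_0^s b$. The first equation in (\ref{system})
says that $\int P^0d\nu=1$. The other two terms are expressed through
\[
\alpha(x)=b(x)+(u*b)(x)=\tfrac32-2e^{-x}+\tfrac12e^{-2x},\qquad x\le\Delta .
\]
Namely, $W_2=a\bigl(W_2^0+2W_1^0\alpha(\Delta)+2\int_0^\Delta\alpha\bigr)$,
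which is \cite[Eq.~(24)]{VS}:
\[
W_2=a\Bigl(W_2^0+W_1^0\bigl(3-4e^{-\Delta}+e^{-2\Delta}\bigr)
+3\Delta-\tfrac72+4e^{-\Delta}-\tfrac12e^{-2\Delta}\Bigr).
\]

\section{Conclusions and discussion}

We have derived the general relations of \cite{VS}, for the same class of
neurons and any delay, from the identity (\ref{key}). The proof also explains
the quantities in them. A cycle contains $1/a$ ISIs on average and lasts
$\Delta+W_1^0$ on average, and the mean ISI is the quotient of the two. The
function $g/a$ is the firing rate without feedback, read backwards in time
from $\Delta$.

Poisson input and complete reset are both used in (R). They make the last
waiting time $Y$ of a cycle an independent copy of an ISI without feedback.
For the renewal input of \cite{SV} this is generally no longer so, and
Eqs.~(\ref{p})--(\ref{mean}) are not claimed for that case.

\end{document}
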